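# THE CONCORDANCE LOST BY MARGINAL SCREENING OF INDEPENDENT PREDICTORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Marginal screening is usually justified by assuming that every active predictor has a detectable marginal signal. We ask how much C-statistic it can lose without that assumption. Suppose that the response is stochastically increasing in an additive index, and that the active predictors are independent of one another and of the inactive ones. We show that the unnormalized concordance lost by discarding any set of predictors lies between $\Omega^3/3$ and $5\Omega$, where $\Omega$ is the Euclidean norm of their marginal rank utilities. The constants do not depend on the dimension, the link or the predictor distributions, and both exponents are sharp. When the components of the index are monotone, an isotonic screening score satisfies an oracle inequality relative to the best subset. With $s_0$ active predictors among $p$, it loses $O_p(\{s_0\log(np)/n\}^{1/2})$ under no signal or moment condition. This rate is minimax when $p\ge n$ and the retained model is small relative to $p$. Screening by Kendall's $\tau$, in contrast, can lose all predictive power once $s_0\gg n^{1/2}$. The population upper bound extends, with conditional utilities, to certain dependent designs.

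*Key words and phrases:* C-statistic; Hájek projection; isotonic regression; minimax rate; variable screening; weak signals.

## 1. Introduction

Risk scores built from genomic data draw on far more candidate predictors than there are subjects. Most candidates are removed by a marginal statistic, and the score fitted to the survivors is then judged by its C-statistic. It is therefore of interest to know how much concordance the first step has thrown away.

Fan and Lv (2008) introduced sure independence screening for linear models. Fan and Song (2010) treated generalized linear models, Fan *et al.* (2011) additive models, and Li *et al.* (2012) transformation models, using Kendall's $\tau$ (RRCS). Ma *et al.* (2017) derived a score from the C-statistic itself (C-SS). Later proposals include Klusowski and Tian (2021) and Liu *et al.* (2022). The sure screening guarantees in these papers require the signal of each active predictor to exceed the noise level, and they say nothing about predictive loss when some signals do not.

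Other work addresses related questions. Genovese *et al.* (2012) allowed weak signals, but counted selection errors in a linear model. Goldstein and Wei (2019) estimated a single index from marginal covariances, with an error term that persists for non-Gaussian predictors. Shin and Todorov (2021) bounded the rank prediction error of a best-subset search, which needs integer programming over all predictors.

There are two reasons to doubt that marginal statistics can control the loss. The individually best predictors need not form the best subset (Cover, 1974). Also, an unknown link creates interactions of every order, so many marginally negligible predictors could be jointly important. In this paper, we show that both effects are limited when the predictors are independent and act through a monotone function of an additive index.

First, the loss tends to zero if and only if the sum of the squared discarded utilities does. Second, for monotone index components, maximizing the C-SS score over monotone transformations gives a method that tolerates $o\{n/\log(np)\}$ active predictors of arbitrary strengths and distributions. Statistics with bounded influence can fail beyond $n^{1/2}$ of them.

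Finally, the proof rests on a lower bound for the Hájek projection of a monotone function of an independent sum. For fair binary variables, such bounds are due to Gotsman and Linial (1994) and Keller and Klein (2019). The classical argument compares the $L_1$ and $L_2$ norms of the sum, and breaks down for rare or heavy-tailed summands. Blais *et al.* (2010) bounded the noise sensitivity of halfspaces under every product distribution, but that does not by itself put any weight on the first-order terms. Our bound holds for every product distribution, and appears to be new.

Section 2 bounds the loss of a fixed submodel. Section 3 develops the screening method and establishes its optimality. Section 4 considers dependent predictors, and Section 5 concludes. All proofs are in the Supplementary Materials at the end.

## 2. Concordance Loss of a Screened Model

### 2.1. Loss and Marginal Utility

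Let $Y$ be a real response and $\mathbf X=(X_1,\ldots,X_p)^T$. Primes denote independent copies, and $\pi_0=\Pr(Y>Y')>0$. The C-statistic of a score $S=S(\mathbf X)$ is
$$C(S)=\Pr(S>S'\mid Y>Y')+\tfrac12\Pr(S=S'\mid Y>Y').$$
For a set $\mathcal A$ of retained predictors, let $C_{\mathcal A}$ be the supremum of $C(S)$ over all functions of $\mathbf X_{\mathcal A}$, and let $C_*=C_{\{1,\ldots,p\}}$. The concordance loss is
$$L(\mathcal A)=\pi_0(C_*-C_{\mathcal A}).$$
For a continuous response, $\pi_0=1/2$. A data-dependent set is held fixed when its loss is evaluated.

Let $R=\Pr(Y'<Y\mid Y)+\frac12\Pr(Y'=Y\mid Y)$ be the population mid-rank of $Y$. Define
$$\omega_k^2=\operatorname{Var}\{E(R\mid X_k)\},\qquad \Omega(\mathcal A)=\Big(\sum_{k\notin\mathcal A}\omega_k^2\Big)^{1/2}.$$
The population C-SS score is $g_k=E\{I(Y>Y')(X_k-X_k')\}=2\operatorname{Cov}(R,X_k)$. Thus $2\omega_k$ is the largest C-SS score of a unit-variance transformation of $X_k$.

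### 2.2. Bounds on the Loss

We use the following conditions.

**(A.1)** Given $\mathbf X$, the response has law $P_Z$, where $Z=\sum_{k\in\mathcal M_0}f_k(X_k)$, the $f_k$ are measurable, and $P_z$ is stochastically nondecreasing in $z\in\mathbb R$.

**(A.2)** The variables $X_k$, $k\in\mathcal M_0$, and the vector $\mathbf X_{\mathcal M_0^c}$ are mutually independent.

Condition (A.1) covers generalized linear, ordinal, transformation and generalized additive models. The link may be discontinuous, and $s_0=|\mathcal M_0|$ may equal $p$. Condition (A.2) is the main restriction. It cannot simply be removed: if $X_1,X_2$ are jointly standard normal with correlation $\varrho\in(0,1)$ and $Y=X_1-\varrho X_2$, then $\omega_2=0$ although $X_2$ is needed.

**Theorem 1.** *Under (A.1) and (A.2), every $\mathcal A$ satisfies*
$$\tfrac13\,\Omega(\mathcal A)^3\le L(\mathcal A)\le5\,\Omega(\mathcal A).\tag{2.1}$$
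*Neither exponent can be improved. For binary $Y$, the lower bound improves to $2\,\Omega(\mathcal A)^2$, and equality is possible.*

The additive index is essential. The tribes function of Ben-Or and Linial (1985) is a nearly balanced binary response that is increasing in each of $s_0$ independent fair bits. It has $C_*=1$, yet $\omega_k\asymp(\log s_0)/s_0$, so $\Omega(\emptyset)\to0$. The next inequality excludes this behavior for functions of a sum.

**Theorem 2.** *Let $V=V_1+\cdots+V_m$ be a sum of arbitrary independent real random variables, and let $r$ be bounded and nondecreasing. Then*
$$E|r(V)-r(V')|\le\frac4{1-e^{-1}}\Big[\sum_{k=1}^m\operatorname{Var}E\{r(V)\mid V_k\}\Big]^{1/2}.$$

Related bounds hold for the original C-SS scores and for the marginal C-statistics.

**Theorem 3.** *Assume (A.1) and (A.2).*

*(1) If $f_k(x)=\beta_kx$ and $G_k=E|X_k-X_k'|\in(0,\infty)$ for $k\in\mathcal M_0$, then*
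$$L(\mathcal A)\le\frac3{\sqrt2}\Big(\sum_{k\in\mathcal M_0\setminus\mathcal A}g_k^2/G_k^2\Big)^{1/2}.$$

*(2) For any $f_k$, $\;C_*-C_{\mathcal A}\le\sum_{k\notin\mathcal A}(C_{\{k\}}-1/2)$.*

For standardized predictors with uniformly sub-exponential tails, as in Ma *et al.* (2017), Hölder's inequality keeps $G_k$ away from zero. Suppose that the C-SS uses threshold $\gamma_n$ and estimates every $g_k$ to within $\gamma_n$. Part (1) then bounds its loss by a constant times $s_0^{1/2}\gamma_n$, with no lower bound on the signals. Part (2) adds the marginal contributions rather than their squares, and Section 3.2 shows that this difference matters.

## 3. Screening Method Based on an Isotonic Score

### 3.1. Isotonic Score

Given $n$ independent observations, let $\widehat R_i=n^{-1}\sum_j\{I(Y_j<Y_i)+\frac12I(Y_j=Y_i)\}$ and
$$\widehat\omega_k=\sup_\psi\Big|\frac1n\sum_{i=1}^n\widehat R_i\,\psi(X_{ik})\Big|.\tag{3.1}$$
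The supremum is over nondecreasing $\psi$ with $\sum_i\psi(X_{ik})=0$ and $\sum_i\psi(X_{ik})^2\le n$.

Up to the factor $(n-1)/(2n)$, this is the largest absolute C-SS statistic of a standardized monotone transformation of $X_k$. It equals the larger of the standard deviations of the increasing and decreasing isotonic regressions of $\widehat R$ on $X_k$, and takes $O(n\log n)$ time to compute. Cao and Bickel (2020) used isotonic regression in a similar way to measure monotone dependence.

Let $\widehat{\mathcal M}_d$ contain the $d$ predictors with the largest $\widehat\omega_k$. Let $\widehat{\mathcal M}=\{k:\widehat\omega_k>\epsilon_n\}$, where $\epsilon_n=8\{\log(np)/n\}^{1/2}$.

### 3.2. Screening Properties and Optimality

**(A.3)** Each $f_k$ is monotone, in either direction.

**Theorem 4.** *Under (A.1)–(A.3), the following hold together with probability at least $1-5/n$.*

*(1) $\max_k|\widehat\omega_k-\omega_k|\le\epsilon_n$.*

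*(2) $\widehat{\mathcal M}\subset\mathcal M_0$, and $L(\widehat{\mathcal M})\le5\{\sum_k\min(\omega_k^2,4\epsilon_n^2)\}^{1/2}\le10s_0^{1/2}\epsilon_n$.*

*(3) For every $d\le p$,*
$$L(\widehat{\mathcal M}_d)\le\min_{|\mathcal B|\le d}\big\{8L(\mathcal B)^{1/3}+10|\mathcal B|^{1/2}\epsilon_n\big\}.$$
*For binary $Y$, the term $8L(\mathcal B)^{1/3}$ may be replaced by $4L(\mathcal B)^{1/2}$.*

Part (3) needs no sparsity. If some $d$ predictors have vanishing loss and $d\log(np)=o(n)$, then so do the $d$ predictors ranked highest by (3.1). Taking $\mathcal B=\mathcal M_0$ gives the bound $10s_0^{1/2}\epsilon_n$ whenever $d\ge s_0$.

**Theorem 5.** *(1) Suppose that $q=\lfloor p/s_0\rfloor/d\ge16$. For every rule $\widehat{\mathcal A}$ that retains at most $d$ predictors, marginal or not, there is a Gaussian linear model with independent predictors, $s_0$ of them active, in which*
$$E\,L(\widehat{\mathcal A})\ge\tfrac1{50}\min\big\{1,(s_0\log q/n)^{1/2}\big\}.$$

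*(2) Let the predictors be independent and uniform on $(0,1)$, with $p>s_0$ and $s_0/n^{1/2}\to\infty$, and let $Y=I(\max_{k\le s_0}X_k>1-1/s_0)$. Let $T_k=T\{(X_{ik},Y_i)_{i\le n}\}$, where changing one $X_{ik}$ changes $T$ by at most $O(1/n)$. Suppose that, for some fixed $a>0$, an inactive predictor satisfies $\Pr(T_k>t_n-an^{-1/2})\to0$. Then $\widehat{\mathcal A}=\{k:T_k>t_n\}$ has $C_{\widehat{\mathcal A}}\to1/2$ in probability, although $C_*=1$.*

By part (1), the rate in Theorem 4 is minimax when $p\ge n$, $s_0\le d$ and $s_0d\le p^{1-c}$ for a fixed $c>0$.

Part (2) applies to the absolute Kendall and Spearman covariances, and to the C-SS on these bounded predictors, at every threshold with $n^{1/2}t_n\to\infty$. In the same model, Theorem 4 gives $C_{\widehat{\mathcal M}}\to1$ whenever $s_0\log(np)=o(n)$. For the rank statistics, the failure occurs even with a linear index. Replacing $X_k$ by $X_k+s_0I(X_k>1-1/s_0)$ preserves all ranks and makes $Y$ a threshold function of the sum of the active predictors.

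## 4. Dependent Predictors

Under dependence, we adjust each utility for a set $N(k)$ of neighboring predictors:
$$\widetilde\omega_k^2=E\operatorname{Var}\{E(R\mid X_k,\mathbf X_{N(k)})\mid\mathbf X_{N(k)}\}.$$

**(A.4)** The set $\mathcal A^c$ is partitioned into classes $I_1,\ldots,I_J$. Given $\mathbf X_{I_j^c}$, the $X_k$, $k\in I_j$, are independent, and the law of $X_k$ depends only on $\mathbf X_{N(k)}$, where $N(k)\subset I_j^c$. For every bounded $F=F(\mathbf X)$,
$$E\operatorname{Var}(F\mid\mathbf X_{\mathcal A})\le\Lambda\sum_{j=1}^JE\operatorname{Var}(F\mid\mathbf X_{I_j^c}).$$

**(A.5)** Either these conditional laws of $X_k$ have densities in $[\theta,1/\theta]$ with respect to a fixed probability measure $\nu_k$, or $N(k)$ is the same throughout each class. In the second case, put $\theta=1$.

If the discarded predictors are independent given the retained ones and depend on them only through observed common factors, both conditions hold with $J=\Lambda=\theta=1$.

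For a positive finite-valued Markov random field, take the classes from a coloring of its graph. Suppose that changing one predictor changes the conditional laws of the others by total variation distances that sum to at most $\alpha<1$. Resampling a random class then contracts expected Hamming distance by the factor $1-(1-\alpha)/J$. Its spectral gap is therefore at least $(1-\alpha)/J$ (Levin and Peres, 2017, Theorem 13.1), so $\Lambda=1/(1-\alpha)$ suffices.

**Theorem 6.** *Under (A.1), (A.4) and (A.5),*
$$L(\mathcal A)\le26\,\Lambda J^{1/2}\theta^{-3}\Big(\sum_{k\notin\mathcal A}\widetilde\omega_k^2\Big)^{1/2}.$$

## 5. Discussion

For independent predictors in a monotone additive index model, the marginal utilities determine whether a submodel is asymptotically lossless. Marginal screening can thus be justified by the concordance it preserves, even when no method can recover the active set.

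The constants in (2.1) and in $\epsilon_n$ have not been optimized, and we have not studied numerical performance. Theorem 6 is a population statement. Estimating its conditional utilities within an iterative procedure, such as those of Ma *et al.* (2017), is left open.

## Supplementary Materials

### S1. Two Lemmas

Let $\varepsilon_k$ denote independent fair signs. We use the inequality $E|\sum_ka_k\varepsilon_k|\ge\|a\|/\sqrt2$ of Szarek (1976).

**Lemma 1.** *Let $\varphi$ be odd and nondecreasing, $a_k\ge0$, and $W=\sum_ka_k\varepsilon_k$.*

*(i) $E\{\varepsilon_k\varphi(W)\}$ is nonnegative, and is zero if $a_k=0$. Moreover, $E|\varphi(W)|\le\sum_kE\{\varepsilon_k\varphi(W)\}$.*

*(ii) If $\lambda>0$ and $c_k=\min(a_k/\lambda,1)$, then*
$$\sum_kc_kE\{\varepsilon_k\varphi(W)\}\ge2^{-1/2}\min(1,\|c\|)\,E|\varphi(W)|.$$

*Proof.* (i) Since $E\varphi(W)=0$, revealing the signs in order writes $\varphi(W)$ as a sum of martingale differences. By monotonicity, the $k$th difference is $\varepsilon_k$ times a nonnegative function of the earlier signs, which vanishes if $a_k=0$. Its $L_1$ norm is therefore $E\{\varepsilon_k\varphi(W)\}$. Apply the triangle inequality.

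(ii) Rescale so that $\lambda=1$. If all $a_k<1$, the left side is $E\{|W|\varphi(|W|)\}$. Both factors increase with $|W|$, so this is at least $E|W|\,E|\varphi(W)|$, and Szarek's inequality applies.

Otherwise, let $\mathcal J=\{k:a_k\ge1\}$, and suppose that $1\in\mathcal J$. Write $\sum_{k\notin\mathcal J}a_k\varepsilon_k=\sigma\varepsilon_0$, where $\sigma\ge0$ and $\varepsilon_0$ is a fair sign independent of $\sigma$. The left side equals
$$E\Big[\Big(\sigma\varepsilon_0+\sum_{k\in\mathcal J}\varepsilon_k\Big)\varphi(W)\Big].$$
We show that, conditionally on $\sigma$, this is at least $E|\varphi(W)|$. If $\sigma\ge1$, this follows from (i). If $\sigma<1$, drop the term in $\varepsilon_0$, which is nonnegative by (i), and then condition also on $\varepsilon_0\varepsilon_1$. The signs indexed by $\mathcal J$ remain independent and fair, and
$$W=(a_1\pm\sigma)\varepsilon_1+\sum_{k\in\mathcal J\setminus\{1\}}a_k\varepsilon_k.$$
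All weights are nonnegative, so (i) applies again. $\square$

**Lemma 2.** *Let $\xi,\xi'$ be independent and identically distributed, $\rho$ a measurable pseudometric with finite mean, and $F$ a bounded function. Then*
$$E\{\rho(\xi,\xi')|F(\xi)-F(\xi')|\}\ge\tfrac12E\rho(\xi,\xi')\,E|F(\xi)-F(\xi')|.$$

*Proof.* Since $|x-y|=\int|I(x>t)-I(y>t)|\,dt$, we may take $F$ to be the indicator of a set with probability in $(0,1)$. Let $\bar\rho$ be the mean of $\rho$ given that the two points lie on opposite sides of the set. Given that they lie on a specified common side, the mean is at most $2\bar\rho$, by the triangle inequality through an independent point on the other side. Hence $E\rho\le2\bar\rho$, which is the claim. $\square$

### S2. Proof of Theorem 2

We reduce to fair signs by using two independent copies, as in Blais *et al.* (2010). Condition on all the unordered pairs $\{V_k,V_k'\}$. Then $a_k=|V_k-V_k'|$ and $M=V+V'$ are fixed, and $V_k-V_k'=a_k\varepsilon_k$ with independent fair signs. (A coin is tossed when $a_k=0$.) Moreover, $r(V)-r(V')=\varphi(W)$, where
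$$\varphi(w)=r\{(M+w)/2\}-r\{(M-w)/2\}$$
is odd and nondecreasing.

Write $r_k(V_k)=E\{r(V)\mid V_k\}$ and $\Omega^2=\sum_k\operatorname{Var}r_k(V_k)$. Let $c_k$ be a bounded function of $a_k$ that vanishes at zero. Then $c_k\varepsilon_k$ is a function of $(V_k,V_k')$, and the Cauchy–Schwarz inequality gives
$$D:=\sum_kE[c_k\varepsilon_k\{r(V)-r(V')\}]=\sum_kE[c_k\varepsilon_k\{r_k(V_k)-r_k(V_k')\}]\le\Big(2\sum_kEc_k^2\Big)^{1/2}\Omega.\tag{S.1}$$

If $\sum_k\Pr(a_k>0)\le1$, take $c_k=I(a_k>0)$. Lemma 1(i) gives $E|r(V)-r(V')|\le D\le\sqrt2\,\Omega$.

Otherwise, by continuity, there is $\lambda>0$ such that $c_k=\min(a_k/\lambda,1)$ satisfies $\sum_kEc_k^2=1$. The quantity $\rho=\min(1,\|c\|)$ is a metric between the vectors $(V_k)$ and $(V_k')$. Also,
$$\rho\ge\min(1,\|c\|^2)\ge1-\prod_k(1-c_k^2),$$
so independence gives $E\rho\ge1-\exp(-\sum_kEc_k^2)$. By Lemma 1(ii) and then Lemma 2,
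$$D\ge\frac1{\sqrt2}E\{\rho\,|r(V)-r(V')|\}\ge\frac{1-\exp(-\sum_kEc_k^2)}{2\sqrt2}\,E|r(V)-r(V')|.\tag{S.2}$$
Combining (S.1) and (S.2) proves the theorem. $\square$

### S3. Proofs of Theorems 1 and 3

Put $K(S)=E\{\operatorname{sgn}(Y-Y')\operatorname{sgn}(S-S')\}=4\pi_0\{C(S)-1/2\}$. Let $H(z,z')=E\operatorname{sgn}(Y-Y')$ for independent $Y\sim P_z$ and $Y'\sim P_{z'}$. By (A.1), $H$ is antisymmetric and nondecreasing in its first argument. Hence $H(z,z')\ge0$ for $z\ge z'$, and $Z$ is an optimal score, with $K(Z)=E|H(Z,Z')|$. The function $\mu(z)=E(R\mid Z=z)$ is nondecreasing, and $EH(z,Z')=2\mu(z)-1$.

Write $Z=U+V$, where $U$ collects the retained terms and $V$ the discarded ones. By (A.2), $V$ is independent of $\mathbf X_{\mathcal A}$. Thus the law of $Y$ given $\mathbf X_{\mathcal A}$ depends only on $U$ and is stochastically nondecreasing in it. It follows that $U$ attains $C_{\mathcal A}$, and
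$$4L(\mathcal A)=K(Z)-K(U).$$

Set $r(v)=E\mu(U+v)$. For a discarded active predictor, $E(R\mid X_k)=E\{r(V)\mid f_k(X_k)\}$. For an inactive one, $\omega_k=0$.

**Upper bounds.** Condition on the unordered pairs $\{U,U'\}$ and $\{V,V'\}$. Then $Z+Z'$ is fixed, and $H(Z,Z')$ is an odd nondecreasing function of $Z-Z'$. Lemma 1(i) gives $K(Z)\le K(U)+K(V)$. Splitting $V$ into its individual terms in the same argument proves Theorem 3(2).

Next, $K(V)=E|h(V,V')|$, where $h(v,v')=EH(U+v,U'+v')$ has the same monotonicity and antisymmetry as $H$, and $Eh(v,V')=2r(v)-1$. We need a version, allowing ties, of the comparison between Kendall's and Spearman's coefficients of Capéraà and Genest (1993).

Generate three copies $V^1,V^2,V^3$ by applying the quantile function of $V$ to independent uniforms $\xi_1,\xi_2,\xi_3$. Then
$$E|r(V^1)-r(V^2)|=E\{h(V^1,V^3)\operatorname{sgn}(\xi_1-\xi_2)\}.$$
Let $h_{ij}$ be $h$ evaluated at the $i$th and $j$th smallest copies. Over the six orderings, the last integrand sums to
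$$(h_{31}+h_{32})+(h_{31}+h_{21})-(h_{32}+h_{21})=2h_{31}.$$
Since $h_{31}\ge|h(V^1,V^2)|$, we obtain $K(V)\le3E|r(V)-r(V')|$. Therefore
$$L(\mathcal A)\le\tfrac34E|r(V)-r(V')|.\tag{S.3}$$
Theorem 2 now gives the upper bound in (2.1), because $3/(1-e^{-1})<5$.

For Theorem 3(1), we may assume that $V$ is not constant. Lemma 2 with $\rho=|V-V'|$ gives
$$E|V-V'|\,E|r(V)-r(V')|\le4\operatorname{Cov}(V,R)=2\sum_k\beta_kg_k,$$
where sums run over $\mathcal M_0\setminus\mathcal A$. The inequalities of Szarek and Jensen give $E|V-V'|\ge(\sum_k\beta_k^2G_k^2/2)^{1/2}$. Apply the Cauchy–Schwarz inequality and (S.3).

**Lower bounds.** We first show that
$$H(z,z')\ge\{\mu(z)-\mu(z')\}^2\qquad(z\ge z').\tag{S.4}$$
Let $F_z$ and $Q_z$ be the distribution and quantile functions of $P_z$, so that $Q_z\ge Q_{z'}$. For independent uniforms $\xi,\xi'$, the variable
$$\operatorname{sgn}\{Q_z(\xi)-Q_{z'}(\xi')\}+\operatorname{sgn}\{Q_z(\xi')-Q_{z'}(\xi)\}$$
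has mean $2H(z,z')$. It is nonnegative: if $\xi>\xi'$, either its first term is 1 or all four quantiles coincide. It equals 2 when both uniforms lie in $(F_z(y),F_{z'}(y)]$. Thus $H(z,z')\ge\sup_y\{F_{z'}(y)-F_z(y)\}^2$. Because $R$ is a nondecreasing function of $Y$ with values in $[0,1]$, we have $\mu(z)-\mu(z')\le\sup_y\{F_{z'}(y)-F_z(y)\}$. This proves (S.4).

Now write $U=Q(\xi)$, with $Q$ its quantile function and $\xi$ uniform and independent of $V$. Since $EH(u+V,u+V')=0$, replacing $\operatorname{sgn}(U-U')$ by $\operatorname{sgn}(\xi-\xi')$ leaves $K(U)$ unchanged. By symmetry,
$$L(\mathcal A)=E\{H(Z,Z')_+\,I(\xi<\xi')\}.\tag{S.5}$$

For functions $\alpha_1,\alpha_2:(0,1)\to[0,1]$, put $\Delta=\int(\alpha_1-\alpha_2)$. For every $x\in(0,1)$,
$$\int_0^{1-x}\{\alpha_1(t)-\alpha_2(t+x)\}\,dt\ge\Delta-x.$$
Jensen's inequality and integration over $x$ give, for $j=1,2$,
$$\iint_{t<t'}\{\alpha_1(t)-\alpha_2(t')\}_+^j\,dt\,dt'\ge\frac{\Delta_+^{j+1}}{j+1}.\tag{S.6}$$

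Condition on $(V,V')$, and take $j=2$, $\alpha_1=\mu(Q+V)$ and $\alpha_2=\mu(Q+V')$. By (S.4)–(S.6),
$$L(\mathcal A)\ge\tfrac16E|r(V)-r(V')|^3\ge\tfrac16\{2\operatorname{Var}r(V)\}^{3/2}.$$
Bessel's inequality gives $\operatorname{Var}r(V)\ge\Omega(\mathcal A)^2$, which completes the proof of (2.1).

For $Y\in\{0,1\}$, let $\eta(z)=P_z(Y=1)$. Then $H(z,z')=\eta(z)-\eta(z')=2\{\mu(z)-\mu(z')\}$. Using $j=1$ and $\eta$ in place of $\mu$ gives $L(\mathcal A)\ge2\operatorname{Var}r(V)\ge2\,\Omega(\mathcal A)^2$.

**Sharpness.** For one fair binary predictor and a binary response, $L(\emptyset)=\omega_1/2$, however small $\omega_1$ is. For independent uniform $X_1,X_2$ and $Y=I(X_1+X_2>1)$, we have $L(\{1\})=1/24=2\omega_2^2$.

For the cubic exponent, let $X_1$ be uniform on $(0,1)$ with probability $1/2$, and equal to 3 otherwise. Let $X_2$ be uniform on $\{0,\kappa\}$, where $0<\kappa<1$, and let $Z=X_1+X_2$. With an independent uniform $\zeta$, put
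$$Y=\begin{cases}\zeta+2I(\zeta>1-Z/4),&Z\le2,\\ 3/2+3I(\zeta>1/2),&Z>2.\end{cases}$$
This is nondecreasing in $Z$. We have $H(z,z')=(z-z')^2/16$ for $0\le z'\le z\le2$, and $H=0$ when both arguments exceed 2. By (S.5), $L(\{1\})\le\kappa^3$.

On the other hand, $Y$ has an atom of mass $1/4$ at $3/2$. Changing $X_2$ from 0 to $\kappa$ moves $Y$ across this atom with probability $\kappa/8$. Hence $\omega_2\ge\kappa/64$, and we let $\kappa\to0$. $\square$

### S4. Proof of Theorem 4

We may assume that $n>5$. Put $t=\log(np)$. Replacing $\widehat R$ in (3.1) by a vector $y$ defines a seminorm $\|y\|_{(k)}\le n^{-1/2}\|y\|$. Write
$$\widehat R_i=(\widehat R_i-R_i)+m_i+e_i,\qquad m_i=E(R_i\mid X_{ik}),\quad e_i=R_i-m_i.$$
We treat the three terms in turn.

By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), $\max_i|\widehat R_i-R_i|\le\{t/(2n)\}^{1/2}$ except with probability $2e^{-t}$.

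Under (A.1)–(A.3), $E(R\mid X_k=x)$ is monotone. Hence $\|m\|_{(k)}$ is the sample standard deviation of the $m_i$, with divisor $n$. For independent, identically distributed variables in $[0,1]$, the version with divisor $n-1$ is within $\{2t/(n-1)\}^{1/2}$ of the population value except with probability $2e^{-t}$ (Maurer and Pontil, 2009, Theorem 10). Changing the divisor costs at most $1/n$.

For the third term, condition on the $X_{ik}$ and sort them. The $e_i$ are independent and centered, with variances at most $1/4$. Let $M_j$ be the largest absolute partial sum of the $e_i$ within the block $2^j\le i<2^{j+1}$. Doob's inequality gives $EM_j^2\le2^j$. For a nonnegative nonincreasing vector $u$, Abel summation and the Cauchy–Schwarz inequality give
$$\Big|\sum_iu_ie_i\Big|\le\sum_ju_{2^j}M_j\le\|u\|\Big(2\sum_j2^{-j}M_j^2\Big)^{1/2},$$
because $\sum_j2^ju_{2^j}^2\le2\|u\|^2$. The negative and positive parts of a nondecreasing vector have this form when read from opposite ends. It follows that
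$$n^{1/2}E\|e\|_{(k)}\le2(1+\log_2n)^{1/2}.$$
A convex 1-Lipschitz function of independent variables in $[0,1]$ exceeds its mean by more than $(2t)^{1/2}$ with probability at most $e^{-t}$ (Boucheron *et al.*, 2013, Theorem 6.10). This applies to $n^{1/2}\|e\|_{(k)}$ as a function of the $R_i$.

These error bounds sum to at most $8(t/n)^{1/2}$. Over all $k$, the failure probability is at most $(2+3p)e^{-t}\le5/n$. This proves (1).

On this event, no inactive predictor enters $\widehat{\mathcal M}$, and every predictor outside $\widehat{\mathcal M}$ has $\omega_k\le2\epsilon_n$. Theorem 1 gives (2).

For (3), choose an injection $k\mapsto k^*$ from $\mathcal B\setminus\widehat{\mathcal M}_d$ into $\widehat{\mathcal M}_d\setminus\mathcal B$. Then $\omega_k\le\omega_{k^*}+2\epsilon_n$, and Minkowski's inequality gives
$$\Omega(\widehat{\mathcal M}_d)\le\Omega(\mathcal B)+2|\mathcal B|^{1/2}\epsilon_n.$$
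Apply the upper bound of Theorem 1 to $\widehat{\mathcal M}_d$ and the lower bounds to $\mathcal B$. $\square$

### S5. Proof of Theorem 5

(1) Take $s_0$ disjoint blocks of $\lfloor p/s_0\rfloor$ indices, and choose one active index uniformly from each. Let $Y=b\sum_{k\in\mathcal M_0}X_k+e$, where the predictors and $e$ are independent standard normals and $b^2=(\log q)/(2n)$.

Fix the active indices in all blocks but one. Let $\mathbb P_k$ be the law of the sample when the remaining index is $k$. Let $\mathbb P_0$ be the law when that predictor is replaced, in the formula for $Y$, by an unobserved independent standard normal.

The density ratio of a bivariate normal law with correlation $\varrho$ to the product of its marginals has second moment $(1-\varrho^2)^{-1}$ under the product. Thus $E_0(d\mathbb P_k/d\mathbb P_0)^2=(1+b^2)^n\le q^{1/2}$, and
$$\mathbb P_k(k\in\widehat{\mathcal A})\le\{q^{1/2}\,\mathbb P_0(k\in\widehat{\mathcal A})\}^{1/2}.$$
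The average of $\mathbb P_0(k\in\widehat{\mathcal A})$ over the block is at most $1/q$. The fraction $\phi$ of active predictors retained therefore has mean at most $q^{-1/4}\le1/2$.

In this model, $C_{\widehat{\mathcal A}}=1/2+\pi^{-1}\arcsin(\varrho_0\phi^{1/2})$, where $\varrho_0^2=s_0b^2/(1+s_0b^2)$. Since the derivative of $\arcsin$ is at least 1, the average loss is at least $\varrho_0(1-2^{-1/2})/(2\pi)$. Finally, $\varrho_0\ge\frac12\min\{1,(s_0\log q/n)^{1/2}\}$, and some choice of $\mathcal M_0$ has at least the average loss.

(2) Fix an active $k$. Given $Y=0$, the law of $X_k$ is at total variation distance $1/s_0$ from the uniform law. The two conditional laws average to the uniform law, so the mean of this distance over $Y$ is $2\Pr(Y=0)/s_0\le2/s_0$.

We can therefore couple the $X_{ik}$ with uniform variables independent of the responses, changing at most $2n/s_0$ values on average. The resulting statistic has the law of an inactive one. It differs from $T_k$ by $O(1/s_0)=o(n^{-1/2})$ in mean absolute value.

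Each active predictor is thus retained with the same probability $o(1)$, and the retained fraction $\phi$ is $o_p(1)$. Take $f_k(x)=I(x>1-1/s_0)$. The optimal retained score $U$ is nonzero with probability at most $\phi$, so $K(U)\le2\phi$. Since $\pi_0\to e^{-1}(1-e^{-1})$, the claim follows. $\square$

### S6. Proof of Theorem 6

Let $S=E\{\mu(Z)\mid\mathbf X_{\mathcal A}\}$ and $e=\mu(Z)-S$. We first show that $L(\mathcal A)\le4E|e|$, by a charging argument in the spirit of Coppersmith *et al.* (2010).

For $z_*\le z$, we have $H(z,\cdot)\ge H(z_*,\cdot)$, and $H(z_*,z')\le0$ when $z'\ge z_*$. Hence
$$E\{H(z,Z')I(z_*\le Z'\le z)\}\le E\{H(z,Z')-H(z_*,Z')\}=2\{\mu(z)-\mu(z_*)\}.$$
By monotone convergence, for every $\delta\ge0$,
$$E[H(z,Z')I\{Z'\le z,\ \mu(z)-\mu(Z')\le\delta\}]\le2\delta.$$
The mirror inequality holds for $Z'\ge z$. Now
$$L(\mathcal A)\le\tfrac14\{K(Z)-K(S)\}\le E\{H(Z,Z')I(Z>Z',S\le S')\}.$$
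On the last event, $\mu(Z)-\mu(Z')\le e-e'\le2\max(e_+,e'_-)$. Conditioning on $\mathbf X$ or on $\mathbf X'$ for the two terms of the maximum gives $L(\mathcal A)\le4Ee_++4Ee_-=4E|e|$.

For a set $\mathcal B$, let $\widetilde{\mathbf X}$ be a conditionally independent copy of $\mathbf X$ given $\mathbf X_{\mathcal B}$, with index $\widetilde Z$. Put
$$\Gamma(\mathcal B)=E|\mu(Z)-\mu(\widetilde Z)|=2\int_0^1E\operatorname{Var}[I\{\mu(Z)>t\}\mid\mathbf X_{\mathcal B}]\,dt.$$
Jensen's inequality and (A.4) give $E|e|\le\Gamma(\mathcal A)\le\Lambda\sum_j\Gamma(I_j^c)$.

Fix $j$, and set $f_k=0$ for inactive $k$. Given $\mathbf X_{I_j^c}$, the variable $\mu(Z)$ is a nondecreasing function of the independent sum $\sum_{k\in I_j}f_k(X_k)$. Choose the weights $c_k$ as in Section S2, using $\bigotimes_k\nu_k$ in the first case of (A.5) and the conditional law in the second.

The conditional value of $\sum_kEc_k^2$ is at most $\theta^{-2}$. It is at least $\theta^2$ when the truncated weights are used. Apply (S.2) conditionally, or Lemma 1(i) for the indicator weights. Since $1-e^{-\theta^2}\ge\theta^2(1-e^{-1})$,
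$$\Gamma(I_j^c)\le\frac{2\sqrt2}{\theta^2(1-e^{-1})}\sum_{k\in I_j}E[c_k\varepsilon_k\{\mu(Z)-\mu(\widetilde Z)\}].$$

In both cases of (A.5), $c_k\varepsilon_k$ is a function of $(X_k,\widetilde X_k,\mathbf X_{N(k)})$. Also, $\widetilde X_k$ is independent of $\mathbf X$ given $\mathbf X_{N(k)}$. We may therefore replace $\mu(Z)$ in the $k$th term by $E(R\mid X_k,\mathbf X_{N(k)})$, and symmetrically for $\mu(\widetilde Z)$. By the Cauchy–Schwarz inequality, the sum is at most $\theta^{-1}(2\sum_{k\in I_j}\widetilde\omega_k^2)^{1/2}$.

Sum over $j$, apply the Cauchy–Schwarz inequality once more, and note that $16/(1-e^{-1})<26$. $\square$
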